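# A Short Convergence Proof for the COSEM Algorithms in Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the incremental EM algorithms COSEM-ML and COSEM-MAP converge from any positive initial image. The data may be any that are possible under the Poisson model, and the subsets any partition visited in a fixed cyclic order. If every voxel has positive sensitivity, the COSEM-ML iterates converge to a maximum likelihood solution, even when there are many. With a quadratic neighborhood prior, the COSEM-MAP iterates converge to the maximum a posteriori solution whenever it is unique, as it is for a connected neighborhood system and nonzero data. The limits may have zero voxels. Both results follow from the usual descent property and one telescoping inequality, obtained by weighting the log-sum inequality separately at each voxel.

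**Index Terms:** Emission tomography, incremental EM, ordered subsets, global convergence, Kullback-Leibler divergence.

## I. INTRODUCTION

Maximum likelihood (ML) and maximum a posteriori (MAP) reconstructions in emission tomography are computed iteratively, and the computation is commonly accelerated by processing one subset of the data at a time. The OSEM algorithm [2] does this but need not converge. In [3], [4], convergence is restored by a relaxation schedule. The COSEM algorithms [6], [7] need no schedule, because they retain the latest contribution of every subset, as in incremental EM [5]. The ML version was also derived independently in [8].

The main result of [1] is that COSEM-MAP converges to the unique MAP solution and COSEM-ML to an ML solution. The argument there shows that a complete data objective decreases, and then examines a point at which the iterates repeat. Since the iterates generally never repeat, two further matters must be settled. A cluster point may have zero voxels, and a fixed point with zero voxels need not be optimal. Also, when the ML solution is not unique, the iterates might drift along the solution set.

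General results on incremental methods address related questions. In [9], conditions are given for incremental EM to converge in likelihood. In [10], cluster points are shown to be stationary under regularity conditions on the surrogates, whereas the EM surrogate is singular at zero voxels. Convergence of the whole sequence is obtained from Kurdyka-Łojasiewicz-type inequalities in [11], for cyclic incremental Bregman methods, and in [12], for Bregman proximal methods with boundary limits.

We settle both matters, for ML and MAP together, with a single inequality. It extends to several subsets the inequality of Csiszár and Tusnády [13] that underlies the convergence proofs for ordinary EM [14], [15]. The new ingredient is a choice of voxel-dependent weights. Beyond elementary analysis, the only result we quote is the log-sum inequality.

Sections II and III set out the problem and the complete data objective, and Section IV recalls the algorithms. Section V proves convergence of COSEM-MAP, and Section VI adds the step needed for COSEM-ML. Section VII compares the proof with earlier ones.

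## II. STATEMENT OF THE PROBLEM

Let $f\ge0$ be the image, with voxels $j=1,\dots,N$. Let $g_i\ge0$ be the count in bin $i$, let $H_{ij}\ge 0$ be the system matrix, and let $D_j=\sum_iH_{ij}$ be the sensitivity of voxel $j$. The prior is

$$R(f)=\beta\sum_{j,j'}w_{jj'}(f_j-f_{j'})^2,\qquad \beta\ge0,\quad w_{jj'}\ge0,\quad w_{jj}=0 .$$

We seek to minimize

$$E(f)=P(f)-\sum_i g_i\log (Hf)_i,\qquad P(f)=\sum_jD_jf_j+R(f),\tag{1}$$

over the set where it is finite,

$$\Omega=\{f\ge0:\ (Hf)_i>0\text{ whenever }g_i>0\}.$$

The ML problem is the case $\beta=0$. Throughout, a term $a\log(\cdot)$ is zero when $a=0$.

Put $v_{jj'}=w_{jj'}+w_{j'j}$, and form the *neighborhood graph* by joining $j$ and $j'$ when $\beta v_{jj'}>0$. We assume:

- **(A1)** Every bin with $g_i>0$ has a nonzero row of $H$.
- **(A2)** Every connected component of the graph contains a voxel with $D_j>0$.

Neither assumption restricts the result of [1]. Assumption (A1) says that the data are possible under the model. For ML, (A2) says that all $D_j>0$, without which COSEM-ML is undefined. For MAP, (A2) holds whenever the solution is unique, since otherwise adding a positive constant on one component would leave $E$ unchanged.

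The sublevel sets of $E$ are compact subsets of $\Omega$. To see this, write

$$E(f)=R(f)+\sum_i\big[(Hf)_i-g_i\log(Hf)_i\big].$$

Each summand is bounded below, so on a sublevel set each is also bounded above. There $R(f)$ and all $(Hf)_i$ are bounded, and $(Hf)_i$ stays away from zero if $g_i>0$. The bound on $Hf$ controls the voxels with $D_j>0$, and by (A2) the bound on $R$ controls the others. Compactness follows by continuity. In particular, $E$ has a minimizer.

Bins with $g_i=0$ enter the objective and the algorithms only through $D_j$. From now on, *$i$ ranges only over bins with $g_i>0$*, and $D_j$ keeps its original value.

## III. COMPLETE DATA OBJECTIVE

For $a,b\ge0$, let $d(a,b)=a\log(a/b)-a+b$. Thus $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$. We use two facts:

$$d(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad \sum_i d(a_i,b_i)\ge d\Big(\sum_ia_i,\sum_ib_i\Big).\tag{2}$$

The first follows from $\log t\le t-1$ at $t=\sqrt{b/a}$. The second is the log-sum inequality [17, Theorem 2.7.1].

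*Complete data* are arrays $C\ge0$ with row sums $\sum_jC_{ij}=g_i$ and with $C_{ij}=0$ wherever $H_{ij}=0$. We write $B_j=\sum_iC_{ij}$ for the column sums. Each $f\in\Omega$ determines the complete data

$$C_{ij}(f)=\frac{g_iH_{ij}f_j}{(Hf)_i}.$$

Up to an additive constant, the complete data objective of [1] is

$$F(C,f)=P(f)+\sum_{i,j}C_{ij}\log\frac{C_{ij}}{g_iH_{ij}}-\sum_jB_j\log f_j.\tag{3}$$

Expanding the logarithms and using the row sums gives the standard identity

$$F(C,f)=E(f)+\sum_{i,j}d\big(C_{ij},C_{ij}(f)\big).\tag{4}$$

Hence $F(C,f)\ge E(f)=F(C(f),f)$. In particular, if $f^*$ minimizes $E$, then $(C(f^*),f^*)$ minimizes $F$.

## IV. COSEM-ML AND COSEM-MAP ALGORITHMS

Partition the bins into subsets $S_0,\dots,S_{L-1}$, and extend the numbering by $S_{n+L}=S_n$. A single index $n$ counts the subiterations. Start from any $f^0$ with positive entries and from $C^0=C(f^0)$.

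Subiteration $n$ first refreshes one subset of rows:

$$C^{n+1}_{ij}=\begin{cases}C_{ij}(f^n),& i\in S_n,\\ C^n_{ij},& i\notin S_n.\end{cases}\tag{5}$$

It then takes $f_j^{n+1}$ to be the minimizer over $t\ge0$ of

$$-B_j^{n+1}\log t+D_jt+\frac\beta2\sum_{j'}v_{jj'}\,(2t-f^n_j-f^n_{j'})^2.\tag{6}$$

For $\beta=0$ this is COSEM-ML, with $f_j^{n+1}=B_j^{n+1}/D_j$. For $\beta>0$ it is COSEM-MAP, and the last term is De Pierro's separable surrogate [16].

Put $\kappa_j=4\beta\sum_{j'}v_{jj'}$. By (A2), either $\kappa_j>0$ or $D_j>0$, so (6) has a unique minimizer. The derivative of the last two terms of (6) at that minimizer is

$$s_j^{n+1}=\partial_jP(f^n)+\kappa_j\,(f_j^{n+1}-f_j^n).\tag{7}$$

This equals $D_j$ when $\kappa_j=0$. We need only the optimality condition for (6), which reads

$$s^n_j\ge0,\qquad B_j^n=s_j^nf_j^n\qquad(n\ge1).\tag{8}$$

By induction, $C^n_{ij}>0$ and $f^n_j>0$ whenever $H_{ij}>0$. Hence $f^n\in\Omega$, and the iteration is well defined. Finally, (5) shows that for $n\ge L$,

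$$C^n_{ij}=C_{ij}(f^{n-k})\qquad\text{for } i\in S_{n-k},\quad k=1,\dots,L.\tag{9}$$

## V. CONVERGENCE PROOF FOR COSEM-MAP

We allow $\beta=0$ in this section, so that its conclusions also apply to COSEM-ML.

**Theorem 1.** *Assume (A1) and (A2), and let $\beta\ge0$. The sequence $f^n$ is bounded, and all its cluster points minimize $E$. If the minimizer $f^*$ is unique, then $(C^n,f^n)\to(C(f^*),f^*)$. Uniqueness holds if $\beta>0$, the neighborhood graph is connected, and $g^TH\mathbf 1\ne0$.*

### A. Uniqueness of the MAP solution

This step is standard; see [18]. Let $x$ and $x'$ be minimizers. Then $E$ is constant on the segment between them, so each convex term in (1) is affine there. This forces $R(x-x')=0$ and $(Hx)_i=(Hx')_i$ for every $i$. By connectedness, $x-x'=c\mathbf 1$. Then $c\,g^TH\mathbf 1=0$, so $c=0$.

### B. Descent of the complete data objective

Write $F_n=F(C^n,f^n)$. The short calculation in the Appendix gives

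$$F_n-F_{n+1}\ge\sum_j\Big[d\big(s_j^{n+1}f_j^{n+1},\,s_j^{n+1}f_j^n\big)+\frac{\kappa_j}2\,(f_j^{n+1}-f_j^n)^2\Big].\tag{10}$$

Thus $\min E\le E(f^n)\le F_n\le F_0$. The iterates therefore stay in a compact subset of $\Omega$, and $F_n$ decreases to a finite limit $F_\infty$. Every term on the right of (10) tends to zero, which gives

$$f^{n+1}-f^n\to0.\tag{11}$$

For a voxel with $\kappa_j>0$, this comes from the quadratic term. For a voxel with $\kappa_j=0$, it comes from the first term, using $s_j^{n+1}=D_j>0$, (2) and boundedness.

### C. The objective at a cluster point

Suppose that $f^n\to f$ along a subsequence. By (11), (7) and (9), along the same subsequence and for each fixed integer $k$,

$$f^{n+k}\to f,\qquad s^{n+k}\to\nabla P(f),\qquad C^n\to C(f).\tag{12}$$

We may pass to the limit in (3) even if $f$ has zero voxels. Indeed, (8) gives $B^n_j\log f^n_j=s^n_j\,f^n_j\log f^n_j$, and $t\log t$ is continuous on $[0,\infty)$. Hence

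$$F_\infty=F(C(f),f)=E(f)\qquad\text{for every cluster point } f.\tag{13}$$

### D. A weighted telescoping inequality

Fix a comparison image $x\in\Omega$, and define

$$\sigma_j=\sum_i\frac{g_iH_{ij}}{(Hx)_i},\qquad p_{nj}=\frac1{\sigma_j}\sum_{i\in S_n}\frac{g_iH_{ij}}{(Hx)_i},$$

with $p_{nj}=1/L$ if $\sigma_j=0$. The weight $p_{nj}$ is the share of subset $S_n$ in the backprojection $\sigma_j$. For each $j$, any $L$ consecutive weights sum to one.

Define also

$$K_{nj}=\sum_{i\in S_n}d\big(C_{ij}(x),C_{ij}(f^n)\big)\ge0,\qquad K_n=\sum_jK_{nj},$$

$$G_n=\sum_jp_{nj}\,s^n_j\,(f^n_j-x_j)-\sum_{i\in S_n}g_i\log\frac{(Hf^n)_i}{(Hx)_i}.$$

We claim that

$$K_M+\sum_{n=m}^MG_n\ \le\ K_{m-1}+\dots+K_{m-L}\qquad(L\le m\le M).\tag{14}$$

Put $u_{nj}=\sigma_jx_j\log(x_j/f^n_j)$. All these quantities are finite, because $\sigma_j>0$ implies $f^n_j>0$ and $s_j^n>0$.

First sum along rows. The arrays $C(x)$ and $C(f^n)$ have the same row sums $g_i$, and $\sum_{i\in S_n}C_{ij}(x)=p_{nj}\sigma_jx_j$. Therefore

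$$K_n=\sum_jp_{nj}u_{nj}+\sum_{i\in S_n}g_i\log\frac{(Hf^n)_i}{(Hx)_i}.\tag{15}$$

Next sum down column $j$. By (9), the log-sum inequality and (8),

$$\begin{aligned}
\sum_{k=1}^LK_{n-k,j}&=\sum_id\big(C_{ij}(x),C^n_{ij}\big)\\
&\ge d(\sigma_jx_j,\ s^n_jf^n_j)\\
&=u_{nj}+s^n_j(f^n_j-x_j)+x_j\,d(\sigma_j,s^n_j).
\end{aligned}\tag{16}$$

The last line is a direct expansion, valid also when $\sigma_jx_j=0$. Drop its final term, which is nonnegative, multiply by $p_{nj}$, and sum over $j$. With (15), this gives

$$K_n+G_n\le\sum_jp_{nj}\sum_{k=1}^LK_{n-k,j}.\tag{17}$$

Now sum (17) over $n=m,\dots,M$. On the right, $K_{qj}$ occurs only for $m-L\le q\le M-1$, and its total coefficient is at most $p_{q+1,j}+\dots+p_{q+L,j}=1$. The right side is therefore at most $K_{m-L}+\dots+K_{M-1}$. Cancelling $K_m,\dots,K_{M-1}$ proves (14).

### E. Convergence to the minimizer

Take $x$ to be a minimizer of $E$. By (14), the partial sums of $\sum_{n\ge L}G_n$ are bounded above. Hence the sums over full cycles,

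$$T_n=G_n+\dots+G_{n+L-1},\qquad n=L,2L,3L,\dots,$$

satisfy $\liminf T_n\le0$. Choose a subsequence that realizes this lower limit and along which $f^n$ converges, say to $f$. By (12), and because the weights sum to one over a cycle,

$$0\ \ge\ \lim T_n=\nabla P(f)\cdot(f-x)-\sum_ig_i\log\frac{(Hf)_i}{(Hx)_i}\ \ge\ E(f)-E(x).$$

The last step uses the convexity of $P$. Thus one cluster point minimizes $E$, and by (13) they all do.

If the minimizer $f^*$ is unique, the bounded sequence $f^n$ has no other cluster point. So $f^n\to f^*$, and $C^n\to C(f^*)$ by (12). ∎

## VI. CONVERGENCE PROOF FOR COSEM-ML

The ML problem may have many solutions, and it remains to show that the iterates select one.

**Theorem 2.** *Assume (A1), $\beta=0$, and $D_j>0$ for all $j$. Then $(C^n,f^n)\to(C(f^*),f^*)$ for some minimizer $f^*$ of $E$.*

Take the comparison image $x$ of Sec. V-D to be a cluster point of $f^n$. By Theorem 1 it minimizes $E$, so $\partial_jE(x)=D_j-\sigma_j\ge0$, with equality where $x_j>0$. Since $s_j^n=D_j$, it follows that

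$$s_j^n(f^n_j-x_j)\ge\sigma_j(f^n_j-x_j)\qquad\text{for all } j.$$

Insert this in the definition of $G_n$, and write $y_i=(Hf^n)_i/(Hx)_i$. We obtain

$$G_n\ge\sum_{i\in S_n}g_i\,(y_i-1-\log y_i)\ge0.\tag{18}$$

By (14) and (9), therefore,

$$\sup_{M\ge m}K_M\ \le\ K_{m-1}+\dots+K_{m-L}=\sum_{i,j}d\big(C_{ij}(x),C^m_{ij}\big).\tag{19}$$

Let $m\to\infty$ along a subsequence with $f^m\to x$. Then $C^m\to C(x)$ by (12). The right side of (19) tends to zero, since $d(a,b)\to0$ as $b\to a$ for each fixed $a\ge0$. Hence $K_n\to0$ along the *whole* sequence.

The equality in (19), together with (2), now gives $C^n\to C(x)$. Consequently $f^n_j=B^n_j/D_j$ converges for every $j$, and the limit must be the cluster point $x$. ∎

## VII. DISCUSSION

The weights have a simple meaning in the ML case. They split the objective as $E=\sum_{l=0}^{L-1}E_l$, where

$$E_l(f)=\sum_jp_{lj}D_jf_j-\sum_{i\in S_l}g_i\log(Hf)_i .$$

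The calculation in (18) shows that the ML solution $x$ minimizes every $E_l$ separately. With this splitting the subsets agree on a solution, even when the data are inconsistent and the subsets unbalanced. The weights depend on $x$, but they appear only in the proof.

For $L=1$ and $\beta=0$, (17) becomes $E(f^n)-E(x)\le K_{n-1}-K_n$, the classical inequality of [13]. The device of taking a cluster point as the comparison image also comes from the theory of ordinary EM [13]–[15]. Identity (4) and the descent argument are those of [1], [5], [16]. Our contribution is the weighted inequality (14) and its use for both algorithms.

Some step beyond descent is necessary. For example, let

$$H=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad g=(2,1).$$

Then $f=(3/2,0)$, with $C=C(f)$, is a fixed point of COSEM-ML, while the ML solution is $(1,1)$. The traditional route for penalized EM [16], [18] excludes such limits in three stages: the set of cluster points is shown to be finite, then connected, and then the Kuhn-Tucker conditions are checked at zero voxels. The finiteness step relies on strict convexity or a similar hypothesis, so it does not cover the general ML problem. Inequality (14) replaces all three stages. It also gives convergence to a single ML solution without the Kurdyka-Łojasiewicz theory used in [11], [12].

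In [1], uniqueness of the MAP solution is deduced from $g^TH\mathbf 1\ne0$, with connectedness of the neighborhood system left implicit. Some such condition is needed. With one bin, $H=(1,1,1,1)$, and edges $\{1,2\}$ and $\{3,4\}$, every nonnegative image $(a,a,b,b)$ with $2a+2b=g_1$ is optimal. Such MAP problems lie outside the setting of [1]. For them, Theorem 1 shows that all cluster points are optimal, but we do not claim that the sequence converges. We also do not address the question, raised in [1], of whether $E$ itself decreases from one cycle to the next.

## APPENDIX

We prove (10). Write $f=f^n$, $f'=f^{n+1}$, $s=s^{n+1}$ and $\delta=f'-f$.

The update (5) sets to zero the terms of (4) with $i\in S_n$ and leaves the others unchanged. Hence $F(C^{n+1},f)\le F_n$.

From $(\delta_j-\delta_{j'})^2\le2\delta_j^2+2\delta_{j'}^2$ we get $R(\delta)\le\frac12\sum_j\kappa_j\delta_j^2$. Since $P$ is quadratic, (7) gives

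$$P(f')-P(f)=\nabla P(f)\cdot\delta+R(\delta)\le\sum_j\Big(s_j\delta_j-\frac{\kappa_j}2\delta_j^2\Big).$$

Using (3) and $B_j^{n+1}=s_jf'_j$, we conclude that

$$\begin{aligned}
F_n-F_{n+1}&\ge F(C^{n+1},f)-F(C^{n+1},f')\\
&\ge\sum_j\Big[s_jf'_j\log\frac{f'_j}{f_j}-s_jf'_j+s_jf_j+\frac{\kappa_j}2\delta_j^2\Big].
\end{aligned}$$

The first three terms in the bracket equal $d(s_jf'_j,s_jf_j)$, including when $s_jf'_j=0$. This is (10).
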